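\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[square,numbers]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\pvec}{\mathbf{p}}
\newcommand{\qvec}{\mathbf{q}}
\newcommand{\gvec}{\mathbf{g}}
\newcommand{\sgreedy}{\textsc{Smoothed Greedy}}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\maximize}{maximize}

\title{Smoothed Greedy Submodular Maximization:\\
Guarantees from a Single Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differentiating through the greedy algorithm for monotone submodular
maximization calls for a smooth, randomized selection rule. Sakaue (2020)
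showed that such a rule keeps the classical approximation ratios in
expectation, up to an additive loss, under cardinality and
$\kappa$-extensible system constraints. We give a simpler, self-contained
proof of these guarantees. On a $\kappa$-extensible system, every possible
output exactly maximizes the objective plus a linear bonus on the chosen
elements, and one use of the exchange axiom proves this. The argument needs
neither a sequence of hybrid solutions nor a partition of the optimum.
Randomness enters only when we bound the expected bonus.
\end{abstract}

\section{Introduction}
Many selection tasks in machine learning take the form
\begin{equation}\label{prob:main}
\maximize_{X\subseteq V}\quad f(X)
\qquad \text{subject to}\quad X\in\Ical,
\end{equation}
where $V$ has $n$ elements, $\Ical\subseteq 2^V$ lists the feasible sets,
and $f$ is normalized, monotone, and submodular (see
Section~\ref{subsec:notation}). The greedy algorithm is the usual method
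for \eqref{prob:main}. When $f$ has parameters to be learned, however, the
greedy output is a discontinuous function of them.

\citet{sakaue} addressed this with \sgreedy, which samples each element from
a regularized $\argmax$ of the marginal gains. The main guarantee of that
paper (its Theorems~1 and~2) compares the output $S$ with an optimal
solution $O$:
\[
\E[f(S)]\ge \alpha f(O)-\delta K .
\]
Here $K$ is the largest size of a feasible set, $\delta$ bounds the range of
the regularizer, and $\alpha$ is $1-1/\e$ for a cardinality constraint and
$\frac{1}{\kappa+1}$ for a $\kappa$-extensible system.

Most of the work lies in the second case. There the proof turns $O$ into $S$
through a random sequence of feasible sets, and it tracks their expected
values over runs of different lengths. The other established route first
constructs a partition of $O$ that matches the steps of the run. This raises
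the following question:
\begin{center}
\emph{Can the guarantee be proved without following $O$ through the run?}
\end{center}

\textbf{Our contribution} is such a proof. It has two independent parts,
joined by the sum $M(S)$ of the best marginal gains that were available
during the run.
\begin{description}
\item[Cost of smoothing] The expectation of $M(S)-f(S)$ is at most
$\delta K$. This part involves neither $O$ nor the exchange axiom.
\item[Single exchange] Give each chosen element a bonus of $\kappa$ times the
best gain available at its step. Then $S$ is exactly optimal for $f$ plus the
bonus, because the first chosen element missing from a competitor can be
swapped in at no loss. This part involves no probability.
\end{description}
The quantity $M(S)$ also removes the expectations and error terms from the
recursion for the cardinality constraint. No outside result is used in the
proof of either theorem.

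\subsection{Related work}
For the exact greedy algorithm, the ratio $1-1/\e$ is due to \citet{nwf},
whose recursion we reuse. The ratio $\frac{1}{\kappa+1}$ is due to
\citet{fnw} for matroid intersections. \citet{ccpv} proved it for the
extensible systems of \citet{mestre} and, following a scheme of
\citet{jenkyns}, for the wider class of $\kappa$-systems. \citet{gk} applied
that partition argument to each realization of an adaptive greedy policy.

Inexact selection has also been widely studied. Charging the greedy algorithm
for the sum of its per-step shortfalls is familiar from \citet{sg}, and
\citet{schwartzman} treats additive errors on $\kappa$-systems. Softmax
selection was analyzed for differential privacy by \citet{gupta} and by
\citet{mitrovic}, the latter covering extensible systems. It was used for
differentiable learning by \citet{tsk}.

The closest arguments to ours come from work on perturbation stability. For
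\emph{linear} objectives, \citet[Theorem~3.1]{crv} analyze exact greedy with
one exchange at the first disagreement with an optimum, and
\citet[Theorem~C.1]{aabcd} show that its output is optimal for boosted
weights. For submodular objectives, \citet[Theorem~4.3]{crv} add a bonus of
$\kappa$ times the greedy gains, but their proof returns to the inductive
partition of $O$. Thus both the bonus and the first-disagreement exchange are
borrowed ideas. Our observation is that one exchange suffices for submodular
objectives too, and for arbitrary runs, when the bonus records the best
available gains. Appendix~\ref{sec:comparison} compares the proofs in detail.

\subsection{Notation and definition}\label{subsec:notation}
Any parameters of $f$ are fixed and left out of the notation. We write $X+v$
for $X\cup\{v\}$ and $f_X(v)$ for $f(X+v)-f(X)$. Throughout,
$f(\emptyset)=0$ (normalization), and whenever $X\subseteq Y$ we have
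$f(X)\le f(Y)$ (monotonicity) and $f_X(v)\ge f_Y(v)$ for all $v\notin Y$
(submodularity). Adding the elements of $A\setminus B$ to $B$ one at a time
gives
\begin{equation}\label{eq:sub}
f(A)\le f(A\cup B)\le f(B)+\sum_{v\in A\setminus B} f_X(v)
\qquad\text{for all $A\subseteq V$ and $X\subseteq B\subseteq V$.}
\end{equation}

The family $\Ical$ contains $\emptyset$ and is closed under taking subsets.
Its rank is $K=\max_{X\in\Ical}|X|$, and we exclude the trivial case $K=0$.
A feasible set is \emph{maximal} if it has no feasible proper superset. The
system $(V,\Ical)$ is \emph{$\kappa$-extensible} if it obeys the following
\emph{exchange axiom}: whenever $X\subseteq Y\in\Ical$, $v\notin X$, and
$X+v\in\Ical$, some $Z\subseteq Y\setminus X$ with $|Z|\le\kappa$ satisfies
$(Y\setminus Z)+v\in\Ical$.

For a finite set $U$, let $\Delta(U)$ be the set of probability vectors on
$U$, and let $\mathbf{1}_u\in\Delta(U)$ be the point mass at $u$.

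\section{Smoothed greedy algorithm}\label{sec:greedy}
Algorithm~\ref{alg:greedy} restates {\sgreedy} \citep{sakaue}. Each
regularization function $\Omega_k$ is strictly convex, and $\delta\ge0$ is a
constant such that $\Omega_k(\pvec)-\Omega_k(\qvec)\le\delta$ at every step
and for all $\pvec,\qvec\in\Delta(U_k)$.

\begin{algorithm}[ht]
\caption{\sgreedy}\label{alg:greedy}
\begin{algorithmic}[1]
\State $S_0\gets\emptyset$
\For{$k=1,2,\dots$}
\State $U_k\gets\{u\notin S_{k-1}\mid S_{k-1}+u\in\Ical\}$
\State $\gvec_k\gets (f_{S_{k-1}}(u))_{u\in U_k}$
\State $\pvec_k\gets\argmax_{\pvec\in\Delta(U_k)}
       \{\langle\gvec_k,\pvec\rangle-\Omega_k(\pvec)\}$\label{step:p}
\State Draw $s_k\sim\pvec_k$ and set $S_k\gets S_{k-1}+s_k$
\If{$S_k$ is maximal} \Return $S=S_k$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

A \emph{run} is a realization of the sequence $(s_1,\dots,s_{|S|})$. Given a
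run, define the best gain available at step $k$ and the corresponding linear
set function:
\[
m_k=\max_{u\in U_k} f_{S_{k-1}}(u)\ge0,
\qquad
M(Y)=\sum_{k:\,s_k\in Y} m_k \quad (Y\subseteq V).
\]
No step gains more than the best available amount, so $f(S_k)\le M(S_k)$ for
all $k$. On average the difference is small. The one-step comparison in the
next proof is the same as in \citep[Lemma~1]{sakaue}.

\begin{lem}\label{lem:cost}
$\E[M(S)]\le \E[f(S)]+\delta K$.
\end{lem}
\begin{proof}
Let $r_k=m_k-f_{S_{k-1}}(s_k)$ if step $k$ takes place, and $r_k=0$
otherwise, so that $M(S)-f(S)=\sum_{k=1}^K r_k$. Fix $s_1,\dots,s_{k-1}$ such
that step $k$ takes place, and let $u$ attain $m_k$. Comparing $\pvec_k$ with
$\mathbf{1}_u$ in Step~\ref{step:p} gives
\[
\E[r_k\mid s_1,\dots,s_{k-1}]
=\langle\gvec_k,\mathbf{1}_u\rangle-\langle\gvec_k,\pvec_k\rangle
\le\Omega_k(\mathbf{1}_u)-\Omega_k(\pvec_k)\le\delta .
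\]
Hence $\E[r_k]\le\delta$ for every $k$.
\end{proof}

It remains to compare $M(S)$ with the optimal value $f(O)$ on one fixed run.
We start with the cardinality constraint.

\begin{thm}\label{thm:cardinality}
Let $\Ical=\{X\subseteq V\mid |X|\le K\}$. Then $M(S)\ge(1-1/\e)f(O)$ on
every run, and
\[
\E[f(S)]\ge(1-1/\e)f(O)-\delta K .
\]
\end{thm}
\begin{proof}
Every run has $K$ steps, and $O\setminus S_{k-1}\subseteq U_k$. By
\eqref{eq:sub},
$f(O)\le f(S_{k-1})+Km_k\le M(S_{k-1})+Km_k$. Since
$M(S_k)=M(S_{k-1})+m_k$, it follows that
\[
f(O)-M(S_k)\le(1-1/K)\bigl(f(O)-M(S_{k-1})\bigr).
\]
Thus $f(O)-M(S)\le(1-1/K)^Kf(O)\le f(O)/\e$. Now apply Lemma~\ref{lem:cost}.
\end{proof}

For extensible systems no recursion is needed.

\begin{thm}\label{thm:extensible}
Let $(V,\Ical)$ be $\kappa$-extensible with rank $K$. Then on every run $S$
maximizes $F=f+\kappa M$ over $\Ical$, and
\[
\E[f(S)]\ge\frac{1}{\kappa+1}f(O)-\frac{\kappa}{\kappa+1}\,\delta K
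\ge\frac{1}{\kappa+1}f(O)-\delta K .
\]
\end{thm}
\begin{proof}
Fix a run. Among the maximizers of $F$ over $\Ical$, choose $Y$ with
$|Y\cap S|$ largest, and suppose that $Y\ne S$. As $S$ is maximal, some $s_k$
lies outside $Y$. Take the first one, so that $S_{k-1}\subseteq Y$.

The set $(Y\cap S)+s_k\subseteq S$ is feasible. The exchange axiom with
$X=Y\cap S$ therefore gives $Z\subseteq Y\setminus S$ with $|Z|\le\kappa$ and
$Y'=(Y\setminus Z)+s_k\in\Ical$. Each $z\in Z$ belongs to $U_k$, because
$S_{k-1}+z\subseteq Y$. Since $S_{k-1}\subseteq Y'$, inequality
\eqref{eq:sub} yields
\[
f(Y)\le f(Y')+\sum_{z\in Z}f_{S_{k-1}}(z)\le f(Y')+\kappa m_k .
\]
On the other hand, $Y'\cap S=(Y\cap S)+s_k$, so $M(Y')=M(Y)+m_k$. Hence
$F(Y')\ge F(Y)$ and $|Y'\cap S|>|Y\cap S|$, contrary to the choice of $Y$.

So $S$ maximizes $F$, and in particular
\begin{equation}\label{eq:run}
f(O)\le F(O)\le F(S)=f(S)+\kappa M(S).
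\end{equation}
Taking expectations and applying Lemma~\ref{lem:cost}, we get
$f(O)\le(\kappa+1)\E[f(S)]+\kappa\delta K$.
\end{proof}

This completes the proof of Theorems~1 and~2 of \citep{sakaue}, including the
factor $\frac{\kappa}{\kappa+1}$ that appears inside the original proof of
the latter.

The argument also says something about individual runs. Let $\alpha$ be
$1-1/\e$ in the setting of Theorem~\ref{thm:cardinality} and
$\frac{1}{\kappa+1}$ in that of Theorem~\ref{thm:extensible}. Every run
satisfies $M(S)\ge\alpha f(O)$; in the second setting this follows from
\eqref{eq:run} and $f(S)\le M(S)$. For the two regularization functions
featured in \citep{sakaue}, we obtain the following by-product, proved in
Appendix~\ref{sec:regularization}.

\begin{prop}\label{prop:tail}
Let $\epsilon>0$ and $\eta\in(0,1)$.
\begin{enumerate}
\item If $\Omega_k(\pvec)=\epsilon\sum_u p(u)\ln p(u)$ for all $k$, then
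$f(S)\ge\alpha f(O)-\epsilon\bigl(K\ln n+\ln\frac1\eta\bigr)$ with
probability at least $1-\eta$.
\item If $\Omega_k(\pvec)=\epsilon\|\pvec\|_2^2$ for all $k$, then
$f(S)\ge\alpha f(O)-2\epsilon K$ with probability one.
\end{enumerate}
\end{prop}

\section*{Broader Impact}
This work changes the analysis of an existing algorithm and leaves the
algorithm as it is. The proof may be useful in teaching and in the design of
other selection rules: to obtain both guarantees for a new rule, one only has
to bound $\E[M(S)-f(S)]$.

\appendix
\begin{center}
{\Large\bf Appendix}
\end{center}

\section{Comparisons with existing proofs}\label{sec:comparison}
We describe what the proof of Theorem~\ref{thm:extensible} removes from the
two earlier routes.

\citet{sakaue} constructs random sets $O=O_0,O_1,\dots,O_K=S$ by induction,
maintaining $S_k\subseteq O_k\in\Ical$. Each step splits into two cases,
according to whether the run has ended, and bounds the conditional expectation
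of $f(O_{k-1})-f(O_k)$ under a random exchange. Our proof has no such
sequence or invariant, and no exchanged set appears inside an expectation.
The random length of the run is handled entirely by the convention $r_k=0$ in
Lemma~\ref{lem:cost}.

The shortest alternative that we can assemble from the literature applies the
partition argument of \citep{ccpv} to each run, as in \citep{gk}. For
extensible systems, the partition comes from a chain
$O=T_0\supseteq T_1\supseteq\cdots$ with
\[
S_k\cup T_k\in\Ical,\qquad S_k\cap T_k=\emptyset,\qquad
|T_{k-1}\setminus T_k|\le\kappa
\]
(see \citep[Theorem~4.3]{crv}). One builds the chain inductively,
distinguishing whether $s_k\in T_{k-1}$, shows that it ends at $\emptyset$,
bounds the gain of each block $T_{k-1}\setminus T_k$, and recombines the
blocks by submodularity. Our proof keeps only the bound for one block. The
extremal choice of $Y$ replaces the rest. It works because the axiom is
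applied with $X=Y\cap S$ instead of $X=S_{k-1}$, so the exchange cannot
discard an element that carries a bonus. The partition approach has the
advantage of extending to $\kappa$-systems, which are outside the scope of the
theorem considered here.

For Theorem~\ref{thm:cardinality} the simplification is modest. The recursion
is the classical one of \citep{nwf}, and running it on $M$ instead of $f$
frees it of expectations and accumulated errors.

\section{Regularization functions}\label{sec:regularization}
We prove Proposition~\ref{prop:tail}. Let $R=M(S)-f(S)=\sum_k r_k$, with
$r_k$ as in Lemma~\ref{lem:cost}. Every run satisfies
$f(S)\ge\alpha f(O)-R$, so it suffices to bound $R$.

\paragraph{Entropy function}
Here Step~\ref{step:p} returns the softmax distribution
$p_k(u)\propto\exp(f_{S_{k-1}}(u)/\epsilon)$. Its normalizing constant is at
least $\exp(m_k/\epsilon)$, so $p_k(s_k)\le\exp(-r_k/\epsilon)$. Multiplying
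over the steps shows that each run has probability at most
$\exp(-R/\epsilon)$. The runs are the leaves of a tree with depth at most $K$
and at most $n$ children per node, so there are at most $n^K$ of them. Hence
$\Pr[R>t]\le n^K\exp(-t/\epsilon)$, and the right-hand side equals $\eta$ for
$t=\epsilon(K\ln n+\ln\frac1\eta)$.

\paragraph{Quadratic function}
Let $u$ attain $m_k$. With probability one we have $p_k(s_k)>0$, so moving a
little mass from $s_k$ to $u$ keeps $\pvec_k$ in $\Delta(U_k)$. By the
optimality of $\pvec_k$, the derivative of the objective of Step~\ref{step:p}
in this direction is nonpositive:
\[
r_k-2\epsilon\bigl(p_k(u)-p_k(s_k)\bigr)\le0 .
\]
Thus $r_k\le2\epsilon$ at every step, and $R\le2\epsilon K$. \qed

\end{document}
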